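\documentclass[lettersize,journal]{IEEEtran}
\usepackage{amsmath,amsfonts,amssymb,amsthm,bbm,cite}
\usepackage{algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ball}{\mathcal{B}}

\begin{document}

\title{A Tight Degree Law for Multi-Battery Placement in DC Power Grids with Flexible Buses}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how far bus degrees determine the value of optimally placing $k\le n/2$ unlimited-capacity batteries in a lossless $n$-bus DC grid. The topology, susceptances and line capacities are arbitrary. Generation costs are linear and equal across buses, and every bus can move its generation up or down by a fixed fraction of its effective degree, a weighted degree corrected by shortest paths. We show that the best saving attributable to the network is determined, within a factor $O(\log k)$, by the sum of the $k$ largest effective degrees. The constant depends only on that fraction and on the cost profile. A randomized polynomial-time algorithm attains this guarantee, although the saving is not submodular. The logarithm cannot be removed from the degree estimate, even with unit susceptances and four lines per bus. It improves to a constant on weakly-cyclic grids and to $O(\sqrt{\log k\log\log k})$ on planar grids, where $\Omega(\sqrt{\log k})$ is necessary. The main tool is a signed strengthening of Bourgain's embedding theorem.
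\end{abstract}

\section{Introduction}
\IEEEPARstart{B}{atteries} lower the cost of running a power system by moving generation from expensive hours to cheap ones. A battery can always do this for its own bus. Any further saving has to pass through the network, where it is limited by line capacities and by Kirchhoff's laws. When several batteries are installed, these laws also couple their operation.

The existing theory of storage placement covers several special situations. Thrampoulidis et al.~\cite{TBH} identified generator buses that never need storage, and Tang and Low~\cite{TL} treated radial feeders. Bose and Bitar~\cite{BB} characterized the marginal value of storage, which describes small installations. For discrete placement, Qin et al.~\cite{QYR} gave conditions under which the value is submodular and greedy selection is near-optimal. However, submodularity can fail already on a ring of four buses (Section~\ref{sec:law}).

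The closest work is that of Sun, Wei and Yi~\cite{SWY}. For one battery in a grid with enough local demand and generation, they showed that topology enters the cost only through the weighted degree of the battery bus. On meshed grids their result requires unit susceptances and a condition on the KKT multipliers that can fail. They left arbitrary topologies and multiple interacting batteries open.

In this study we keep their model and take up both problems. Do degrees still determine the value of the best placement when there are many batteries and the grid is arbitrary? How does the answer depend on the topology? We measure a placement by its \emph{network saving}, which is its saving beyond what the same batteries would achieve with all lines removed. We assume homogeneous costs and flexible buses (Assumptions~\ref{as:cost} and~\ref{as:flex}). Our contributions, for $k\le n/2$ batteries, are the following.
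\begin{itemize}
\item We relate the network saving to a static quantity, the maximum export of the battery buses. For one bus this export equals its \emph{effective degree}, on every grid.
\item We prove that the best export of $k$ buses lies between $D_k/(60H_k)$ and $D_k$ on every grid. Here $D_k$ is the sum of the $k$ largest effective degrees and $H_k=\sum_{i\le k}1/i$.
\item We obtain a randomized $O(\log k)$-approximation of the best network saving. Its constant depends only on the flexibility and the cost profile.
\item We show that the worst ratio of $D_k$ to the best export is $\Theta(1)$ on weakly-cyclic grids, $(\log k)^{1/2+o(1)}$ on planar grids, and $\Theta(\log k)$ in general.
\end{itemize}

Our methods come from metric geometry. Bounding angle differences by shortest paths is standard in transmission planning~\cite{BPG}. Bourgain's theorem~\cite{Bou} and its version for $k$ terminals~\cite{LLR} give random Lipschitz functions with large \emph{absolute} differences; see also~\cite{MR}. In a grid, these correspond to heavily loaded lines. That is not enough here, because power that enters a battery bus on one line and leaves on another earns nothing. We therefore prove a \emph{signed} version, which combines Bourgain's random landmarks with random signs on cells as used by Rao~\cite{Rao}. Our lower bounds follow the patterns of~\cite{LLR} and~\cite{NR}.

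We write $x^+=\max\{x,0\}$, $p(S)=\sum_{i\in S}p_i$, and $\log=\log_2$. A \emph{fair sign} is a uniform element of $\{-1,1\}$.

Section~\ref{sec:model} presents the model and reduces it to a static problem. Section~\ref{sec:theory} proves the degree law, and Section~\ref{sec:alg} turns it into an algorithm. Section~\ref{sec:worst} constructs worst-case grids, and Section~\ref{sec:conc} concludes. The proof for planar grids is in the appendix.

\section{Model}\label{sec:model}

\subsection{DC Power Flow}
The grid is a connected simple graph $G=(N,E)$ with $n$ buses, and $\mathcal N(i)$ is the neighbor set of bus $i$. Line $ij$ has susceptance $w_{ij}>0$ and capacity $f_{ij}>0$. Phase angles $\theta\in\mathbb R^N$ produce the injections
\[
(B\theta)_i=\sum_{j\in\mathcal N(i)}w_{ij}(\theta_i-\theta_j).
\]
Let $\Theta$ be the set of angles with $w_{ij}|\theta_i-\theta_j|\le f_{ij}$ on every line. Give line $ij$ the length $f_{ij}/w_{ij}$, and let $\rho$ be the resulting shortest-path metric. Then $\Theta$ is exactly the set of $1$-Lipschitz functions on $(N,\rho)$.

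\begin{definition}[Effective degree]
The effective degree of bus $i$ is $\kappa_i=\sum_{j\in\mathcal N(i)}w_{ij}\rho(i,j)$. The sum of the $k$ largest effective degrees is $D_k$.
\end{definition}

The effective degree is at most the weighted degree $\sum_jf_{ij}$. The two are equal exactly when every line at $i$ is a shortest path. Moreover,
\begin{equation}\label{eq:inj}
|(B\theta)_i|\le\kappa_i\qquad\text{for all }\theta\in\Theta,
\end{equation}
and $\theta=-\rho(i,\cdot)$ gives $(B\theta)_i=\kappa_i$.

\subsection{Battery Placement}
In period $t=1,\dots,T$, bus $i$ has demand $d_{i,t}$ and generation capacity $\tilde g_{i,t}$. The next two assumptions apply whenever we discuss costs.

\begin{assumption}[Homogeneous cost]\label{as:cost}
A unit of generation in period $t$ costs $c(t)>0$ at every bus, and $c$ is not constant.
\end{assumption}

\begin{assumption}[Flexible buses]\label{as:flex}
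For some $\alpha\in(0,1]$ and all $i,t$, we have $\min\{d_{i,t},\,\tilde g_{i,t}-d_{i,t}\}\ge\alpha\kappa_i$.
\end{assumption}

The weighted-degree theorem of~\cite{SWY} assumes that both terms of this minimum are at least $\max_jf_{ij}$ (Assumptions 3 and 4 there). This implies Assumption~\ref{as:flex} with $\alpha=1/\Delta$, where $\Delta$ is the largest number of lines at a bus.

As in~\cite{SWY}, batteries are lossless, have unlimited capacity, and end the horizon at their freely chosen initial charge. Thus the only constraint on a battery's output is that it sums to zero over time. With batteries at $S\subseteq N$, the operating cost is
\begin{align*}
J(S)=\min\ &\sum_t c(t)\,g_t(N)\tag{$P$}\label{P}\\
\text{s.t. }&g_t+u_t-d_t=B\theta_t,\\
&\theta_t\in\Theta,\quad 0\le g_t\le\tilde g_t,\\
&\textstyle\sum_tu_t=0,\quad u_{i,t}=0\ \text{ for }i\notin S.
\end{align*}
The placement problem is to minimize $J(S)$ subject to $|S|=k$.

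If all lines were removed, a battery at $b$ would save
\[
a_b=\max\Big\{\sum_tc(t)v_t:\ \sum_tv_t=0,\ d_{b,t}-\tilde g_{b,t}\le v_t\le d_{b,t}\Big\}.
\]
We define the \emph{network saving} $R(S)$ by
\[
J(S)=J(\emptyset)-a(S)-R(S).
\]
Since $J(\emptyset)=\sum_tc(t)d_t(N)$, the network affects the cost only through $R$. If all buses have the same demand and generation profiles, then $R$ is also the only term that distinguishes two placements of the same size.

\subsection{Export Decomposition}
\begin{definition}[Maximum export]
For $S\subseteq N$, let
\[
F(S)=\max_{\theta\in\Theta}\sum_{b\in S}(B\theta)_b,\qquad F_k^*=\max_{|S|=k}F(S).
\]
\end{definition}
By~\eqref{eq:inj}, we have $0\le F(S)\le\kappa(S)$ and $F(\{b\})=\kappa_b$.

The next assumption is optional. It turns our estimates of $R$ into an identity.

\begin{assumption}[Ample generation]\label{as:ample}
Assumption~\ref{as:flex} holds with $\alpha=1$, and in some cheapest period $t_0$ every bus has $\tilde g_{i,t_0}\ge\sum_t(d_{i,t}+\kappa_i)$.
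\end{assumption}

Let $\Gamma(\eta)=\sum_t|c(t)-\eta|$. Write $\Gamma_-$ and $\Gamma_+$ for its minimum and maximum on $[c_{\min},c_{\max}]$. Note that $\Gamma_+/\Gamma_-\le T-1$.

\begin{theorem}\label{thm:dec}
Under Assumptions~\ref{as:cost} and~\ref{as:flex}, every $S\subseteq N$ satisfies
\[
\alpha\Gamma_-F(S)\le R(S)\le\Gamma_+\kappa(S).
\]
If Assumption~\ref{as:ample} also holds, then $R(S)=\Gamma(c_{\min})F(S)$.
\end{theorem}

\begin{proof}
Put $p_t=B\theta_t$ and $v_t=d_t-g_t$, so that $u_t=p_t+v_t$. As $p_t(N)=0$, a feasible point of~\eqref{P} saves $\sum_tc(t)u_t(S)$ relative to $J(\emptyset)$. By LP duality,
\[
a_b=\min_\eta\sum_t\big[d_{b,t}(c(t)-\eta)^++(\tilde g_{b,t}-d_{b,t})(\eta-c(t))^+\big],
\]
and some minimizer $\eta_b$ lies in $[c_{\min},c_{\max}]$. Since $\sum_tu_{b,t}=0$,
\begin{equation}\label{eq:dual}
\sum_tc(t)u_{b,t}\le a_b+\sum_t(c(t)-\eta_b)p_{b,t}.
\end{equation}
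Together with~\eqref{eq:inj}, this gives the upper bound.

For the lower bound, let $\theta$ attain $F(S)$. Set $e_t=1$ in the $\lfloor T/2\rfloor$ most expensive periods, $e_t=-1$ in the $\lfloor T/2\rfloor$ cheapest, and $e_t=0$ in the remaining period, if any. Then $\sum_te_t=0$ and $\sum_te_tc(t)=\Gamma_-$. Use the angles $\theta_t=\alpha e_t\theta$. Outside $S$, take $v_{i,t}=-p_{i,t}$, which is allowed by~\eqref{eq:inj} and Assumption~\ref{as:flex}. At $b\in S$, take the schedule $v$ that attains $a_b$. This point is feasible and saves $a(S)+\alpha\Gamma_-F(S)$.

Under Assumption~\ref{as:ample}, an isolated bus can generate all of its demand at $t_0$. Hence $a_b=\sum_t(c(t)-c_{\min})d_{b,t}$, and we may take $\eta_b=c_{\min}$. Summing~\eqref{eq:dual} over $S$ gives $R(S)\le\Gamma(c_{\min})F(S)$. For equality, use $\theta_{t_0}=0$ and $\theta_t=\theta$ for $t\ne t_0$, and treat the buses outside $S$ as before. Let each $b\in S$ generate $\sum_t(d_{b,t}+p_{b,t})\in[0,\tilde g_{b,t_0}]$ at $t_0$ and nothing in the other periods.
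\end{proof}

\begin{remark}
When $\alpha=1$, the angles $\pm\rho(b,\cdot)$ show that the maximum inflow and outflow of~\cite{SWY} both equal $\kappa_b$. In this case their single-battery cost formula is explicit on every grid. These flows equal the weighted degree if and only if all lines at $b$ are shortest paths.
\end{remark}

\section{Theoretical Analysis}\label{sec:theory}
By Theorem~\ref{thm:dec}, it remains to compare $F_k^*$ with $D_k$. Both depend on the network alone, so this comparison needs none of the assumptions above.

\subsection{The Degree Law}\label{sec:law}
Batteries can cancel each other even when they share no line. Consider the ring $1,2,3,4$ with unit susceptances, $f_{12}=f_{34}=1$ and $f_{23}=f_{41}=\epsilon<1/2$. Each bus alone can export $1+\epsilon$. The export of $\{1,3\}$, however, is $2(\theta_1-\theta_4)+2(\theta_3-\theta_2)\le4\epsilon$. So choosing $k$ buses of largest degree can be arbitrarily bad. The function $F$ is not submodular either, since $F(\{1,2\})=2\epsilon$ and $F(\{1,2,3\})=1+\epsilon$.

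Our main result says that a good placement limits the loss from such cancellation to a factor that is logarithmic in $k$ and independent of $n$.

\begin{theorem}[Degree law]\label{thm:main}
For every grid and every $1\le k\le n/2$,
\[
\frac{D_k}{60H_k}\le F_k^*\le D_k.
\]
Consequently, under Assumptions~\ref{as:cost} and~\ref{as:flex},
\[
\frac{\alpha\Gamma_-}{60H_k}D_k\le\max_{|S|=k}R(S)\le\Gamma_+D_k.
\]
\end{theorem}

We will choose the angles first and the battery buses afterwards. For the rest of the paper, $K$ is a set of $k$ buses of largest effective degree, and
\[
M=\max_{\theta\in\Theta}\sum_{x\in K}|(B\theta)_x|.
\]

\begin{lemma}\label{lem:round}
Let $k\le n/2$, $\theta\in\Theta$ and $p=B\theta$. If $S$ indexes $k$ largest entries of $p$, then $F(S)\ge\frac12\sum_{x\in K}p_x^+$. In particular, $F_k^*\ge M/4$.
\end{lemma}

\begin{proof}
Let $S_0=\{x\in K:p_x>0\}$ and $s=|S_0|$. Add to $S_0$ a uniformly random set of $k-s$ other buses. Since $p(N)=0$, the resulting set has expected injection
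\[
\Big(1-\frac{k-s}{n-s}\Big)p(S_0)\ge\tfrac12p(S_0),
\]
and $p(S)$ is at least this large. The last claim follows by applying this to the better of $\theta$ and $-\theta$.
\end{proof}

\subsection{General Topology}
We need feasible angles that leave large net injections at the buses of $K$. The next theorem supplies them. It assigns each $x\in K$ a single direction $\sigma_x$, export or import, which all lines at $x$ follow in expectation.

\begin{theorem}[Signed embedding]\label{thm:sign}
Let $(N,\rho)$ be a finite metric space and let $K\subseteq N$ be any set of $k\ge1$ points. There are a random $1$-Lipschitz function $\theta:N\to\mathbb R$ and jointly distributed signs $\sigma_x\in\{-1,1\}$, $x\in K$, such that
\begin{equation}\label{eq:sign}
\E\big[\sigma_x(\theta_x-\theta_y)\big]\ge\frac{\rho(x,y)}{15H_k}\qquad(x\in K,\ y\in N).
\end{equation}
Moreover, $\theta$ and $-\theta$ have the same distribution.
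\end{theorem}

Replacing the left side of~\eqref{eq:sign} by $\E|\theta_x-\theta_y|$ and taking $K=N$ recovers Bourgain's theorem. The additional content is that the sign does not depend on $y$.

The construction uses a random set $A\subseteq K$ of \emph{landmarks}. Draw $\tau\in\{1,\dots,k\}$ with $\Pr(\tau=i)=1/(iH_k)$, and let $A$ be a uniform subset of $K$ of size $\tau$. These are the weights in the potential of the Shapley value~\cite{HM}. Their advantage is that every nonempty set is hit exactly once with the same probability.

\begin{lemma}\label{lem:iso}
For all $x\in X\subseteq K$, we have $\Pr(A\cap X=\{x\})=1/(|X|H_k)$.
\end{lemma}

\begin{proof}
Realize $A$ as the first $\tau$ elements of a uniform ordering of $K$. Let $\nu$ be the first position occupied by an element of $X$. By symmetry among the first $i$ positions,
\[
\Pr(|A\cap X|=1\mid\tau=i)=i\Pr(\nu=i).
\]
Hence $\Pr(|A\cap X|=1)=\sum_i\Pr(\nu=i)/H_k=1/H_k$. The elements of $X$ share this probability equally.
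\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sign}]
Write $\Ball(z,r)=\{x\in K:\rho(z,x)\le r\}$, and let $\bar\rho$ be the diameter of $N$. For $z\in N$, let $\pi(z)$ be a nearest landmark. Let $r_1(z)\le r_2(z)$ be the two smallest distances from $z$ to landmarks, counted with multiplicity, with $r_2=\bar\rho$ if $|A|=1$. Both $r_1$ and $r_2$ are $1$-Lipschitz.

We give two constructions. To analyze them, fix $x\in K$ and $y\ne x$, and call the left side of~\eqref{eq:sign} the \emph{gain}. Put
\begin{gather*}
s=\rho(x,y),\qquad X=\{z\in K:\rho(x,z)<4s/5\},\\
Y=\Ball(y,s/5),\qquad\beta=\frac{|Y|}{|X|+|Y|}.
\end{gather*}
Then $x\in X$ and $X\cap Y=\emptyset$. The first construction works when $\beta$ is small, and the second when $\beta$ is large.

\emph{Construction 1 (cells).} Give the landmarks independent fair signs $\varepsilon$. Put $q=r_2-r_1$ and
\begin{equation}\label{eq:cell}
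\theta_z=\tfrac12\varepsilon_{\pi(z)}q(z),\qquad\sigma_x=\varepsilon_{\pi(x)}.
\end{equation}
If $\pi(z)=\pi(z')$, then $|\theta_z-\theta_{z'}|\le\rho(z,z')$, because $q$ is $2$-Lipschitz. Otherwise,
\begin{align*}
q(z)+q(z')\le{}&\rho(z,\pi(z'))-\rho(z,\pi(z))\\
&+\rho(z',\pi(z))-\rho(z',\pi(z'))\le2\rho(z,z').
\end{align*}
So $\theta$ is $1$-Lipschitz. Next,
\[
q(z)=\int_0^{\bar\rho}\mathbbm 1\{|A\cap\Ball(z,r)|=1\}\,dr,
\]
and Lemma~\ref{lem:iso} gives $\E q(z)=(\bar\rho-\rho(z,K))/H_k$. Averaging over the signs, we find that twice the gain is
\begin{align*}
&\E\big[q(x)-q(y)\mathbbm 1\{\pi(y)=\pi(x)\}\big]\\
&=\frac{\rho(y,K)}{H_k}+\int_0^{\bar\rho}\Pr\big(|A\cap\Ball(y,r)|=1,\ \pi(y)\ne\pi(x)\big)\,dr.
\end{align*}
Suppose $\rho(y,K)\le r\le s/5$, so that $\emptyset\ne\Ball(y,r)\subseteq Y$. By Lemma~\ref{lem:iso}, the probability that $A$ meets $\Ball(y,r)$ exactly once and also meets $X$ is
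\[
\frac1{H_k}\Big(1-\frac{|\Ball(y,r)|}{|X|+|\Ball(y,r)|}\Big)\ge\frac{1-\beta}{H_k}.
\]
On that event $\pi(x)\in X$ and $\pi(y)\in Y$, so they differ. The gain is therefore at least
\[
\frac{\rho(y,K)+(1-\beta)(s/5-\rho(y,K))^+}{2H_k}\ge\frac{(1-\beta)s}{10H_k}.
\]

\emph{Construction 2 (shells).} For $z\in K\setminus A$, define the integer $j(z)$ by $2^{j(z)+1}\le r_1(z)<2^{j(z)+2}$. Give the finitely many integers $j$ that occur in this way independent fair signs $\varepsilon_j$. Let $\chi_j(r)$ be the length of $[0,r]\cap[2^j,2^{j+1}]$, and put
\begin{equation}\label{eq:shell}
\theta_z=\sum_j\varepsilon_j\chi_j(r_1(z)),\qquad\sigma_x=\varepsilon_{j(x)}.
\end{equation}
For $x\in A$, let $\sigma_x$ be a new fair sign. The intervals have disjoint interiors, so $\theta$ is $1$-Lipschitz.

Conditionally on $A$, the gain is zero if $x\in A$. Otherwise it is
\[
2^{j(x)}-\chi_{j(x)}(r_1(y))\ge0.
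\]
With probability $\beta/H_k$, the set $A\cap(X\cup Y)$ is a single element of $Y$. Then $r_1(x)\ge4s/5$, so $2^{j(x)}>s/5\ge r_1(y)$, and the conditional gain exceeds $s/5$. The gain is therefore at least $\beta s/(5H_k)$.

Neither construction depends on the pair $x,y$. Use the first with probability $2/3$ and the second with probability $1/3$. The gain is then at least $((1-\beta)s+\beta s)/(15H_k)$, which is~\eqref{eq:sign}. Reversing all signs replaces $\theta$ by $-\theta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The upper bound is $F(S)\le\kappa(S)$. Take $(\theta,\sigma)$ from Theorem~\ref{thm:sign}, let $p=B\theta$, and let $S$ be as in Lemma~\ref{lem:round}. By the symmetry of $\theta$,
\begin{align}
\E F(S)&\ge\frac14\sum_{x\in K}\E|p_x|\ge\frac14\sum_{x\in K}\E[\sigma_xp_x]\nonumber\\
&\ge\frac14\sum_{x\in K}\sum_{y\in\mathcal N(x)}\frac{w_{xy}\rho(x,y)}{15H_k}=\frac{D_k}{60H_k}.\label{eq:alg}
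\end{align}
The bounds on $R$ follow from Theorem~\ref{thm:dec}.
\end{proof}

\subsection{Weakly-Cyclic Topology}
A grid is \emph{weakly-cyclic} if each line lies on at most one cycle. This is the class handled by the single-battery algorithm of~\cite{SWY}. On it, the logarithm disappears.

\begin{theorem}\label{thm:cactus}
In a weakly-cyclic grid, $F_k^*\ge D_k/32$ for all $1\le k\le n/2$.
\end{theorem}

\begin{proof}
Orient each cycle consistently and each bridge arbitrarily. Give the buses of $K$ independent fair signs $\sigma_x$, and set $\sigma=0$ elsewhere. For $e=(i,j)$, put $\rho_e=\rho(i,j)$ and $Y_e=w_e(\sigma_i-\sigma_j)$. Numbers $z_e$ with $|z_e|\le\rho_e$ that sum to zero on each cycle are the angle differences of some $\theta\in\Theta$. For such numbers,
\[
M\ge\sum_{x\in K}\sigma_x(B\theta)_x=\sum_eY_ez_e.
\]

On a bridge, take $z_e=\rho_e\operatorname{sgn}Y_e$. On a cycle $C$, with $\ell=\sum_{e\in C}\rho_e$, take
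\[
z_e=\frac{\rho_e}{\ell}\sum_{e'\in C}\rho_{e'}\operatorname{sgn}(Y_e-Y_{e'}).
\]
These sum to zero by antisymmetry, and
\[
\sum_{e\in C}Y_ez_e=\frac1{2\ell}\sum_{e,e'\in C}\rho_e\rho_{e'}|Y_e-Y_{e'}|.
\]

Suppose $e$ has an endpoint $x\in K$. If $e$ is a bridge, then $\E|Y_e|\ge w_e$. If $e\in C$ and $e'\in C\setminus\{e\}$, then the consistent orientation makes the coefficient of $\sigma_x$ in $Y_e-Y_{e'}$ at least $w_e$ in absolute value. Hence $\E|Y_e-Y_{e'}|\ge w_e$. The triangle inequality gives $\ell-\rho_e\ge\ell/2$. So every line that touches $K$ contributes at least $w_e\rho_e/4$ in expectation. Each such line is counted at most twice in $D_k$, so $M\ge D_k/8$. Now apply Lemma~\ref{lem:round}.
\end{proof}

\subsection{Planar and Minor-Free Topology}
Planar grids lie between the two previous cases.

\begin{theorem}\label{thm:minor}
For every $h$ there is a constant $C_h$ with the following property. If $G$ has no complete minor on $h$ vertices and $1\le k\le n/2$, then
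\[
F_k^*\ge\frac{D_k}{C_h\sqrt{\log(4k)\log\log(4k)}}.
\]
In particular, this holds for planar grids with $h=5$.
\end{theorem}

The proof is in the appendix. It superposes angle patterns at all length scales with random signs, so that a typical line loading grows only as $\sqrt{\log k}$. It then repairs the rare overloads.

By Theorem~\ref{thm:dec}, Theorems~\ref{thm:cactus} and~\ref{thm:minor} also replace the factor $60H_k$ in the bound on the best network saving.

\section{Battery Placement Algorithm for General Graphs}\label{sec:alg}
The proof of Theorem~\ref{thm:main} is constructive, and Algorithm~\ref{alg} summarizes it. After the shortest-path distances are computed, it takes $O(nk+|E|)$ operations.

\begin{algorithm}[h]
\caption{Landmark Placement}\label{alg}
\begin{algorithmic}[1]
\State \textbf{Input:} grid $(G,w,f)$, number of batteries $k\le n/2$.
\State Compute $\rho$ and the effective degrees.
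\State $K\gets$ $k$ buses of largest effective degree.
\State Draw $\tau\le k$ with $\Pr(\tau=i)=1/(iH_k)$.
\State Draw a uniform subset $A\subseteq K$ of size $\tau$.
\State Draw $\theta$ by~\eqref{eq:cell} with probability $2/3$, and otherwise by~\eqref{eq:shell}.
\State \textbf{Output:} a set $S$ of $k$ buses with largest $(B\theta)_i$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:alg}
Let Assumptions~\ref{as:cost} and~\ref{as:flex} hold, let $1\le k\le n/2$, and put $Q=60H_k\Gamma_+/(\alpha\Gamma_-)$. Under Assumption~\ref{as:ample}, one may take $Q=60H_k$ instead.
\begin{enumerate}
\item The output $S$ satisfies $\E R(S)\ge\max_{|U|=k}R(U)/Q$.
\item Let $S'$ consist of $k$ buses with largest $a_b$, and let $\hat S$ be the cheaper of $S$ and $S'$. For any installation cost $c_0\le\min_ba_b$ per battery, the net benefit $W(U)=J(\emptyset)-J(U)-kc_0$ satisfies
\[
\E W(\hat S)\ge\frac1{1+Q}\max_{|U|=k}W(U).
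\]
\end{enumerate}
\end{theorem}

\begin{proof}
Part 1 follows from~\eqref{eq:alg} and Theorem~\ref{thm:dec}. For part 2, write $W(U)=(a(U)-kc_0)+R(U)$. Both terms are nonnegative when $|U|=k$. The first is at most $W(S')$, and the second is at most $Q\,\E R(S)\le Q\,\E W(S)$.
\end{proof}

\begin{remark}
Assumption~\ref{as:flex} implies $a_b\ge\alpha\Gamma_-\kappa_b$. So $S'$, which ignores the network, already obtains a fixed fraction of the best \emph{gross} saving, and a guarantee for that quantity would say nothing about topology. This is why we state the results for $R$ and $W$. With identical bus profiles and $c_0=a_b$, the two coincide.
\end{remark}

\section{Worst-Case Power Grids}\label{sec:worst}
We now show that Theorem~\ref{thm:main} is tight up to a constant, and that Theorem~\ref{thm:minor} is tight on planar grids up to a factor $O(\sqrt{\log\log k})$.

\begin{theorem}\label{thm:lower}
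For every sufficiently large $k$, there are grids of the following two kinds. Both have at least $2k$ buses, unit susceptances, and effective degrees equal to the weighted degrees.
\begin{enumerate}
\item A grid with four lines per bus and $D_k/F_k^*=\Omega(\log k)$.
\item An outerplanar grid with $D_k/F_k^*\ge\frac18\sqrt{\log k}$.
\end{enumerate}
\end{theorem}

\begin{proof}
1) Let $n=2k$. There is an absolute constant $\varphi>0$ such that, for large $k$, some $3$-regular graph on $n$ vertices has at least $\varphi|U|$ edges leaving every set $U$ with $|U|\le n/2$~\cite{Bol}. Give its edges capacity $1$.

Let $r=\lfloor\log(n/6)\rfloor$. A ball of radius $r$ has fewer than $3\cdot2^r\le n/2$ vertices. By Dirac's theorem, the graph of pairs at distance greater than $r$ is Hamiltonian, so it has a perfect matching. Add this matching, with lines of capacity $r$. Every line is then a shortest path, and $D_k=k(r+3)$.

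Let $\theta\in\Theta$, shifted to have median zero. Integrating the expansion inequality over the level sets of $\theta$ gives $\sum_i|\theta_i|\le3k/\varphi$, since the $3$-regular graph has $3k$ edges. The matching therefore carries total flow at most $3k/\varphi$, and the other lines carry at most $3k$. Thus $F_k^*\le3k(1+1/\varphi)$.

2) Choose $m$ with $2^{m-2}<k\le2^{m-1}$, and take the buses $0,1,\dots,2^m$. For $0\le j\le m$, join consecutive multiples of $2^j$ by a \emph{level-$j$} line of capacity $2^j$. This grid is outerplanar, and $\rho(x,y)=|x-y|$. We have $\kappa(N)=2^{m+1}(m+1)$ and $n\le4k$, so $D_k\ge2^{m-1}(m+1)$.

Fix $\theta\in\Theta$. Let $s_j$ be the step function equal to the difference quotient of $\theta$ on each level-$j$ interval, and to zero outside $[0,2^m]$. Then $|s_j|\le1$, and $s_{j+1}$ is obtained by averaging $s_j$ over the intervals of level $j+1$. The differences $s_j-s_{j+1}$ are thus orthogonal in $L_2$, with squared norms summing to at most $2^m$. By the Cauchy--Schwarz inequality,
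\[
\sum_{j<m}\|s_j-s_{j+1}\|_1\le2^m\sqrt m.
\]

The injections produced by the level-$j$ lines have $\ell_1$ norm $b_j=2^j\operatorname{TV}(s_j)$, where $\operatorname{TV}$ is the total variation on $\mathbb R$. We have $b_m\le2^{m+1}$. For $j<m$, the triangle inequality for $\operatorname{TV}$ gives
\[
b_j\le2\|s_j-s_{j+1}\|_1+\tfrac12b_{j+1}.
\]
Summing yields $\|B\theta\|_1\le\sum_jb_j\le2^{m+2}(\sqrt m+1)$. Injections sum to zero, so no set exports more than half of this. Hence
\[
\frac{D_k}{F_k^*}\ge\frac{m+1}{4(\sqrt m+1)}\ge\frac{\sqrt m}{8}.\qedhere
\]
\end{proof}

Under Assumptions~\ref{as:cost} and~\ref{as:ample}, the same gaps hold for the network saving, because $R=\Gamma(c_{\min})F$.

\begin{remark}
No other formula in the degrees gives a narrower range than Theorem~\ref{thm:main}, up to a constant. For even $k$, take two copies of a connected $3$-regular graph on $k$ vertices with unit capacities. Join corresponding buses by lines of capacity $r$, and use unit susceptances. Every bus has the same incident capacities and effective degree as in part 1. Yet one copy can export $kr$, so the two optima differ by a factor $\Omega(\log k)$.
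\end{remark}

\section{Conclusion}\label{sec:conc}
For unlimited-capacity batteries in a DC grid with homogeneous costs and flexible buses, degree governs the network saving on every topology. With ample generation, the effective degree gives the saving of one battery exactly. For $k\le n/2$ batteries, the effective degrees determine the best saving within a factor that reflects the cycle structure. This factor is constant on weakly-cyclic grids, $(\log k)^{1/2+o(1)}$ on planar grids, and $\Theta(\log k)$ in general. Algorithm~\ref{alg} attains the general bound using only shortest paths and sampling.

Several questions remain. Our lower bounds concern estimates by degree, and they do not exclude a better approximation algorithm of another kind. We do not know which minor-closed classes, beyond weakly-cyclic grids, have a constant factor. Location-dependent costs, finite battery capacities and buses without flexibility are outside our model.

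\appendix[Proof of Theorem~\ref{thm:minor}]
We use two known facts about graphs with no complete minor on $h$ vertices. The constants $\mu$ and $\delta\in(0,1]$ depend only on $h$.
\begin{itemize}
\item[(F1)] Every such simple graph has average degree at most $\mu$~\cite{Mad}.
\item[(F2)] For any edge lengths and any $r>0$, the vertices have a random partition into parts of $\rho$-diameter at most $r$ with the following property. For each vertex, the closed ball of radius $\delta r$ around it lies inside its part with probability at least $1/2$~\cite{KPR,Rao,FT}.
\end{itemize}
We restrict these partitions to $K$ and call the case $r=2^j$ \emph{scale $j$}. As before, $\Ball(x,r)$ is a closed ball in $K$. A bus $x$ is \emph{padded} at scale $j$ if its part contains $\Ball(x,\delta2^j)$. Put $L=\log(4k)$. All implicit constants depend only on $h$. By Lemma~\ref{lem:round}, it suffices to prove $D_k=O(\sqrt{L\log L})\,M$.

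Step 2 below adapts Rao's embedding~\cite{Rao}. Step 3 uses Cohen's random-order argument~\cite{Coh}, and Step 4 is a Lipschitz truncation in the spirit of~\cite{Haj}.

\emph{Step 1: few scales per bus.} Set $K_0=K$. Given a nonempty $K_i$, assign every bus to its nearest member of $K_i$, breaking ties by a fixed order. The resulting cells are connected. Contracting them gives a simple minor $G_i$ with vertex set $K_i$. Let $K_{i+1}$ consist of the vertices of degree greater than $2\mu$ in $G_i$. By (F1), $|K_{i+1}|\le|K_i|/2$, so at most $L$ of these sets are nonempty. For $x\in K_i\setminus K_{i+1}$, put $i(x)=i$ and
\[
I(x)=\big\{\lfloor\log(\rho(x,x')/2)\rfloor:\ xx'\text{ is an edge of }G_i\big\}.
\]
Then $|I(x)|\le2\mu$.

\emph{Step 2: a random function on $K$.} For each $j\in\bigcup_xI(x)$, draw a partition at scale $j$, and let $P_j(x)$ be the part containing $x$. In the complete graph on $K$ with lengths $\rho$, set to zero every length that is at most $\delta2^{j-1}/k$. The resulting shortest-path pseudometric $\rho_j$ satisfies $\rho-\delta2^{j-1}\le\rho_j\le\rho$. For a part $P$, define
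\[
\psi_{j,P}(u)=\min\{\rho_j(u,K\setminus P),\ \delta2^{j-1}\},
\]
where the distance to the empty set is infinite. This function vanishes outside $P$ and equals $\delta2^{j-1}$ at the padded buses of $P$. With independent fair signs $\varepsilon_i$ and $\varepsilon_{j,P}$, put
\begin{align*}
\Phi(u)&=-\sum_{i:K_i\ne\emptyset}\varepsilon_i\,\rho(u,K_i)+\sum_{j,P}\varepsilon_{j,P}\,\psi_{j,P}(u),\\
\xi_x&=\varepsilon_{i(x)}+\sum_{j\in I(x)}\mathbbm 1\{x\text{ padded at }j\}\,\varepsilon_{j,P_j(x)}.
\end{align*}
Thus $|\xi_x|\le\bar\mu:=2\mu+1$.

Given the partitions, $\Phi(u)-\Phi(v)$ is a linear combination of fair signs. We claim that its squared coefficients sum to at most $V\rho(u,v)^2$, for a fixed $V=O(L)$ with $V\ge1$. The first sum in $\Phi$ contributes at most $L\rho(u,v)^2$. Scale $j$ contributes at most $2\min\{\rho_j(u,v),2^j\}^2$. The scales with $2^j\le\rho(u,v)$ are bounded by a geometric series. Those with $\delta2^{j-1}\ge k\rho(u,v)$ contribute nothing. Only $O(L)$ scales remain, which proves the claim.

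Let $xy$ be a line with $x\in K$, and let $y'$ be a member of $K$ nearest to $y$. We next show that
\begin{equation}\label{eq:gain}
\E\big[\xi_x(\Phi(x)-\Phi(y'))\big]\ge\frac{\delta}{32}\big(\rho(x,y)-8\rho(y,K)\big).
\end{equation}
Write $i=i(x)$ and $s=\rho(x,y)$. The left side equals
\[
\rho(y',K_i)+\sum_{j\in I(x)}\E\Big[\mathbbm 1\{x\text{ padded at }j\}\big(\delta2^{j-1}-\psi_{j,P_j(x)}(y')\big)\Big].
\]
All terms are nonnegative, so we may assume $\rho(y,K)\le s/8$. If $\rho(y,K_i)\ge s/4$, the first term is at least $s/8$. Otherwise, the center $x'\in K_i$ of the cell of $y$ satisfies $3s/4<\rho(x,x')<5s/4$, and $xx'$ is an edge of $G_i$. The corresponding $j\in I(x)$ satisfies
\[
3s/16<2^j<5s/8<\rho(x,y').
\]
Hence $y'\notin P_j(x)$, and the term for this $j$ is at least $\delta2^j/4\ge\delta s/32$. This proves~\eqref{eq:gain}.

\emph{Step 3: few tests certify the Lipschitz property.} For each integer $j$, fix at most $L$ partitions at scale $j$ such that every bus of $K$ is padded in one of them. These exist because, by (F2), some partition pads at least half of the buses not yet padded.

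Order $K$ uniformly at random, independently of Step 2, and let $z(X)$ be the first element of $X\subseteq K$. Let $Z(x)$ be the set of all $z(P)$, where $j$ is any integer and $P\supseteq\Ball(x,\delta2^{j-1})$ is a part of one of the fixed partitions at scale $j$.

The nested balls around $x$ have at most $H_k$ distinct first elements in expectation. A part $P$ as above lies in $\Ball(x,2^j)$. So $z(P)$ is the first element of that ball whenever this element lies in $\Ball(x,\delta2^{j-1})$. Using $1-1/t\le\ln t$ and telescoping, we get
\[
\E|Z(x)|\le H_k+L\sum_j\ln\frac{|\Ball(x,2^j)|}{|\Ball(x,\delta2^{j-1})|}=O(L^2).
\]

Given distinct $u,v\in K$, choose $j$ with $\delta2^{j-2}<\rho(u,v)\le\delta2^{j-1}$. Take a part $P$, in one of the fixed partitions at scale $j$, in which $u$ is padded. Then $z=z(P)$ lies in $Z(u)\cap Z(v)$, and
\begin{equation}\label{eq:hub}
\rho(u,z)+\rho(v,z)\le2^{j+1}\le8\rho(u,v)/\delta.
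\end{equation}

\emph{Step 4: repair.} For $\lambda\ge1$, call $x\in K$ \emph{good} if $|\Phi(x)-\Phi(z)|\le\lambda\sqrt V\rho(x,z)$ for all $z\in Z(x)$. By~\eqref{eq:hub}, $\Phi$ is $\Lambda$-Lipschitz on the good buses, where $\Lambda=8\lambda\sqrt V/\delta$. Extend it from the good buses to the $\Lambda$-Lipschitz function
\[
\Psi(y)=\min_{x\text{ good}}\big(\Phi(x)+\Lambda\rho(x,y)\big),\qquad y\in N,
\]
and set $\Psi=0$ if no bus is good.

By Hoeffding's inequality and Step 3, any two given buses of $K$ are both good except with probability at most $\gamma=O(L^2e^{-\lambda^2/2})$. We can therefore choose $\lambda=O(\sqrt{\log L})$ so that
\[
\Lambda\gamma+\sqrt{V\gamma}\le\frac{\delta}{128\bar\mu}.
\]

Take $x,y,y'$ as in~\eqref{eq:gain}, and note that $\rho(x,y')\le2\rho(x,y)$. The quantities $\Psi(x)-\Psi(y')$ and $\Phi(x)-\Phi(y')$ agree when $x$ and $y'$ are good. By the Cauchy--Schwarz inequality, their expected absolute difference is at most
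\[
(\Lambda\gamma+\sqrt{V\gamma})\,\rho(x,y')\le\frac{\delta\,\rho(x,y)}{64\bar\mu}.
\]
Also $|\Psi(y)-\Psi(y')|\le\Lambda\rho(y,K)$. Since $\Lambda\ge1$, \eqref{eq:gain} now gives
\[
\E\big[\xi_x(\Psi(x)-\Psi(y))\big]\ge\frac{\delta}{64}\rho(x,y)-(\bar\mu+1)\Lambda\rho(y,K).
\]

Multiply by $w_{xy}$ and sum over $x\in K$ and $y\in\mathcal N(x)$. The left side becomes at most $\bar\mu\Lambda M$, because $\Psi/\Lambda\in\Theta$. The feasible angles $-\rho(\cdot,K)$ show that $\sum_{x,y}w_{xy}\rho(y,K)\le M$. Hence
\[
D_k\le\frac{64}{\delta}(2\bar\mu+1)\Lambda M=O\big(\sqrt{L\log L}\big)\,M,
\]
which completes the proof. \hfill$\square$

\end{document}
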